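# Which DINA Designs Can Latent Dependence Bless? Rasch Attributes and Fourth-Root Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence among latent attributes can identify a DINA model whose **Q**-matrix fails the conditions for strict identifiability. Gu (*Psychometrika*, 2023) established this blessing of latent dependence for generic attribute distributions under several families of designs. This work asks which designs can be identified by *any* attribute distribution at all, and which distributions succeed. We give a necessary and sufficient condition that can be read off the **Q**-matrix. A single distribution, the higher-order Rasch model with a normal ability of small variance, identifies every design that meets the condition. These include designs under which almost every parameter is unidentifiable. The blessing has a price. At a Rasch distribution, the Fisher information loses one rank for each repeated column of **Q** outside its identity block, and the affected parameters are estimable only at rate $N^{-1/4}$. We further show that identifiability guarantees a nonsingular information matrix exactly when no column is repeated.

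**Keywords:** Blessing of dependence; Convergence rate; DINA model; Higher-order model; Identifiability; **Q**-matrix; Singular information.

## 1 Introduction

The DINA model (Junker and Sijtsma, 2001) explains binary item responses through $K$ binary attributes. A **Q**-matrix lists the attributes that each item requires. Building on Xu and Zhang (2016), Gu and Xu (2019) showed that all parameter values are identifiable exactly when **Q** satisfies three conditions: Completeness (C), Repeated measurement (R), and Distinctness (D).

Later work turned to generic identifiability (Allman et al., 2009), which tolerates an exceptional set of measure zero. Gu and Xu (2021) and Gu (2023) gave sufficient conditions under which (R) or (D) may fail. Gu (2023) also described the exceptional sets and related them to independence among the attributes. For tests made of single-attribute items, Gu (2022) proved that dependence is exactly what two items per attribute need. More recently, Lin and Xu (2026) studied identification of **Q** itself without completeness.

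The results of Gu (2023) sort designs into two groups, those identifiable nowhere and those identifiable almost everywhere. This invites the belief that generic dependence is the best kind, so that a design it cannot rescue is beyond rescue. The same results leave a familiar case undecided. When (D) fails, the exceptional set in Theorem 6 of that paper contains the higher-order model of de la Torre and Douglas (2004) with equal slopes, that is, a Rasch model for the attributes. Yet under this model the attributes are all dependent.

We therefore ask which designs some dependence can bless, and what happens under Rasch dependence. The two questions turn out to have a common answer.

First, we characterize the **Q**-matrices that are identifiable at some interior parameter. Second, we show that Rasch dependence is universal. It locally identifies every such design, and it does so globally when the ability is normal with small variance. It thus succeeds where generic dependence fails. Third, we find the exact convergence rates at Rasch distributions. They are $N^{-1/2}$ under (D), and drop to $N^{-1/4}$ for specific parameters otherwise. Fourth, we show that (D) is exactly the condition under which identifiability implies nonsingular information. Relaxing (R) and relaxing (D) therefore have very different statistical consequences.

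Fourth-root rates under second-order identification are known in other models (Sargan, 1983; Chen, 1995; Rotnitzky et al., 2000). Maris and Bechger (2009) showed that equal slopes cause an identification problem for the guessing parameters of the three-parameter logistic model. To our knowledge, neither the characterization nor the rates below have been obtained for the DINA model.

Section 2 sets up the model. Section 3 gives the characterization, Section 4 gives the rates, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Model Setup and Existing Identifiability Results

### 2.1 DINA Model and Rasch Attributes

There are $J$ items and $K\ge3$ attributes. Item $j$ requires the nonempty set $S_j=\{k:q_{j,k}=1\}\subseteq[K]$. The ideal response $\xi_{j,\alpha}$ of a pattern $\alpha\in\{0,1\}^K$ is $\prod_{k\in S_j}\alpha_k$. A subject's pattern $\mathbf A$ has distribution $p$. Given $\mathbf A=\alpha$, the responses are independent, with

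$$\mathbb P(R_j=1\mid \mathbf A=\alpha)=g_j+(c_j-g_j)\xi_{j,\alpha}.$$

Here $g_j$ is the guessing parameter and $1-c_j$ is the slipping parameter. Write $\theta=(c,g,p)$, and let $\pi(\theta)$ be the vector of the $2^J$ response probabilities. The true parameter lies in

$$\Omega=\Big\{\theta:\ 0<g_j<c_j<1,\quad p_\alpha>0,\quad \sum_\alpha p_\alpha=1\Big\}.$$

It is convenient to index patterns by the attributes they *lack*. For $B\subseteq[K]$, let $p[B]$ be the probability that $\{k:A_k=0\}=B$. We abbreviate $p[\{k,l\}]$ to $p[kl]$, and so on.

We call $p$ a *Rasch distribution* if the attributes are independent given a real ability $\eta$ with infinite support, and

$$\mathbb P(A_k=1\mid\eta)=\frac{1}{1+\exp(d_k-\eta)},\qquad k\in[K]. \tag{1}$$

The difficulties $d_k$ are arbitrary. Throughout, (1) is a property of the *true* distribution only. Competing parameters and estimators range over the model with unrestricted $p$.

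### 2.2 Strict and Generic Identifiability and Motivation for a Third Notion

**Definition 1.** *A parameter $\theta\in\Omega$ is **identifiable** if no other $\bar\theta$ in the closure $\overline\Omega$ has $\pi(\bar\theta)=\pi(\theta)$. It is **locally identifiable** if this holds for $\bar\theta$ in a neighborhood of $\theta$. A **Q**-matrix is **somewhere identifiable** if some $\theta\in\Omega$ is identifiable.*

Strict identifiability concerns all parameters and generic identifiability concerns almost all. Somewhere identifiability marks the outer limit of what the attribute distribution can contribute.

The conditions of Gu and Xu (2019) are as follows.

- **(C)** After reordering rows, $\mathbf Q=\begin{pmatrix}\mathbf I_K\\ \mathbf Q^*\end{pmatrix}$.
- **(R)** Every column of $\mathbf Q$ has at least three ones.
- **(D)** The columns of $\mathbf Q^*$ are distinct.

Under (C), we call item $k\le K$ the *anchor* of attribute $k$, and call the rows of $\mathbf Q^*$ the *extra items*. Two attributes are *twins* if their columns in $\mathbf Q^*$ are equal. An attribute is *private* to an extra item if that item is the only extra item requiring it.

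## 3 Somewhere Identifiability: Necessary Conditions and Sufficient Conditions

Call an extra item *heavy* if it requires all $K$ attributes, or if it requires $K-1$ attributes and has a private attribute. We weaken (R) and (D) as follows.

- **(R′)** Every attribute is required by at least two items. If some item requires all $K$ attributes, every attribute is required by at least three.
- **(D′)** Every pair of twins is required by some extra item that is not heavy.

We refer to (C), (R′) and (D′) as the C-R′-D′ conditions.

### 3.1 Necessary Conditions

**Theorem 1.** *If $\mathbf Q$ violates one of the C-R′-D′ conditions, then no $\theta\in\Omega$ is locally identifiable.*

The obstructions behind (C) and (R′) appear in Xu and Zhang (2016), Gu and Xu (2021, Theorem 2) and Gu (2023, Propositions 1 and 2). Condition (D′) extends the two-attribute obstruction in Example 2 of Gu and Xu (2019). The next subsection shows that there are no other obstructions.

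### 3.2 Sufficient Conditions

Call an extra item $j$ *light* if $2|S_j|\le K$, or if $2|S_j|=K+1$ and $j$ has no private attribute.

**Theorem 2** (Universality of Rasch Dependence)**.** *Let $\mathbf Q$ satisfy the C-R′-D′ conditions, and let $\theta\in\Omega$ have a Rasch distribution $p$.*

*(a) The parameter $\theta$ is locally identifiable.*

*(b) If every pair of twins is required by some light item, then $\theta$ is identifiable.*

*(c) For every $d\in\mathbb R^K$ and $\gamma>0$ there is $\sigma_0>0$, not depending on $\mathbf Q$, such that $\theta$ is identifiable whenever $\eta\sim N(0,\sigma^2)$, $0<\sigma<\sigma_0$ and $\min_j(c_j-g_j)\ge\gamma$.*

Theorems 1 and 2(c) give the characterization.

**Corollary 1.** *A **Q**-matrix is somewhere identifiable if and only if it satisfies the C-R′-D′ conditions.*

Suppose, for instance, that no item requires more than $K-2$ attributes. Then the conditions reduce to completeness and two items per attribute, which are the two necessary conditions of Gu (2023).

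The mechanism is a sum of squares. A competing parameter is described by a vector $y\in\mathbb R^K$ of rescaled changes in the anchors' guessing parameters. Under Rasch dependence, an item $j$ that is not heavy forces the first two elementary symmetric functions $e_1,e_2$ of $(y_k)_{k\in S_j}$ to vanish up to third-order terms. Since

$$\sum_{k\in S_j}y_k^2=e_1^2-2e_2,$$

two equations determine any number of real unknowns. A dimension count cannot detect this, and the next result shows that it goes beyond generic identifiability. Let

$$\mathrm{OR}_{kl}=\frac{p[\emptyset]\,p[kl]}{p[k]\,p[l]}$$

be the odds ratio of attributes $k$ and $l$ among subjects who master all other attributes.

**Proposition 1.** *Let $K\ge4$ and*

$$\mathbf Q^*=\begin{pmatrix}1&\cdots&1&0\\1&\cdots&1&0\\0&\cdots&0&1\end{pmatrix}.$$

*This design satisfies the C-R′-D′ conditions. However, every locally identifiable $\theta\in\Omega$ has $\mathrm{OR}_{1K}=\dots=\mathrm{OR}_{K-1,K}$. Its identifiable parameters therefore form a nonempty set of measure zero.*

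Permuting the attributes shows that, for $K\ge4$, a distribution that identifies every somewhere identifiable design must have all $\mathrm{OR}_{kl}$ equal. This feature of the Rasch model is thus necessary for universality.

**Remark 1.** The designs in Theorem 3 of Gu (2023) have a single pair of twins, which is required by the light item $(1,1,0,\dots,0)$. Under (1), the ratio $p_{(0,1,\alpha^*)}/p_{(1,0,\alpha^*)}$ is constant in $\alpha^*$. Every Rasch distribution therefore lies in the exceptional set $\mathcal N_D$ of that paper. Theorem 2(b) shows that all these points are identifiable.

**Example 1.** Let $K=3$ and let $\mathbf Q^*$ have rows $110,110,001,001$. Every Rasch point is identifiable by Theorem 2(b). In contrast, every sufficiently close parameter with $\mathrm{OR}_{13}\ne\mathrm{OR}_{23}$ is unidentifiable, as shown in Section S.4. This design meets the hypotheses of Theorem 3 of Gu (2023), so that theorem needs the restriction $K\ge4$. For $K=3$, the polynomials defining $\mathcal N_D$ vanish identically.

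## 4 Convergence Rates and the Price of the Blessing

Let $\kappa$ be the number of distinct columns of $\mathbf Q^*$. Let $\mathcal W$ be the kernel of the Fisher information at $\theta$, which is also the kernel of the derivative $D\pi(\theta)$. Call the anchor guessing parameter $g_k$ *slow* if attribute $k$ has a twin. Call all other item parameters *fast*.

**Theorem 3.** *Let $\mathbf Q$ satisfy the C-R′-D′ conditions, and let $\theta\in\Omega$ have a Rasch distribution.*

*(a) We have $\dim\mathcal W=K-\kappa$. The fast coordinates vanish on $\mathcal W$, and a vector in $\mathcal W$ is determined by its slow coordinates. If $k$ has a twin, neither of the linear functions $g_k$ and $\mathbb P(A_k=1)$ vanishes identically on $\mathcal W$.*

*(b) There is a constant $C$ such that, for all $\bar\theta$ near $\theta$,*

$$\|\bar\theta-\theta\|^2+\operatorname{dist}(\bar\theta-\theta,\mathcal W)\le C\,\|\pi(\bar\theta)-\pi(\theta)\|. \tag{2}$$

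Let $\hat\theta$ be a maximum likelihood estimator over $\overline\Omega$, based on $N$ independent subjects.

**Theorem 4** (Exact Rates)**.** *In the setting of Theorem 3, suppose that $\theta$ is identifiable, as it is under Theorem 2(b) or 2(c).*

*(a) We have $\hat\theta-\theta=O_P(N^{-1/4})$. The fast parameters have error $O_P(N^{-1/2})$. If (D) holds, so do all parameters.*

*(b) If (D) fails, then*

$$\lim_{\varepsilon\downarrow0}\ \liminf_{N\to\infty}\ \mathbb P_\theta\Big(\max_{g_k\text{ slow}}|\hat g_k-g_k|>\varepsilon N^{-1/4}\Big)\ge\frac12 .$$

*(c) Suppose $k$ has a twin, and let $\psi$ be $g_k$ or $\mathbb P(A_k=1)$. There are $\varepsilon>0$ and $v\in\mathcal W$ such that the following holds for all large $N$ and all $\theta'$ with $\|\theta'-\theta\|\le N^{-1/4}$. Under at least one of $\theta'$ and $\theta'+N^{-1/4}v$, any given estimator of $\psi$ has error at least $\varepsilon N^{-1/4}$ with probability at least $1/4$.*

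Part (b) says that the slow rate occurs at the Rasch truth itself. Part (c) says that no estimator avoids it uniformly, and that it extends over a ball of radius $N^{-1/4}$. The slopes of a higher-order model therefore need only be nearly equal. By Remark 1, the theorem applies to every design in Theorem 3 of Gu (2023).

The next result covers all attribute distributions.

**Theorem 5.** *Let $\mathbf Q$ be somewhere identifiable. The Fisher information is nonsingular at every identifiable $\theta\in\Omega$ if and only if $\mathbf Q$ satisfies (D).*

When only (R) is relaxed, dependence that restores identifiability also restores the usual $\sqrt N$ asymptotics. When (D) is relaxed, there are always identifiable parameters where it does not. Outside the Rasch family, the rate can be far worse than $N^{-1/4}$.

**Proposition 2.** *Let $n\ge3$ and $K=n+\lceil\log_2n\rceil$. There are a design satisfying (C) and (R), an identifiable $\theta\in\Omega$, a sequence $\theta_N\to\theta$ and $\varepsilon>0$ with the following property. For large $N$, under at least one of $\theta$ and $\theta_N$, any given estimator of $g_1$ has error at least $\varepsilon N^{-1/2^{n-1}}$ with probability at least $1/4$.*

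With eleven attributes, this lower bound is $N^{-1/128}$.

## 5 Discussion

The C-R′-D′ conditions describe the full reach of the blessing of latent dependence in the DINA model. The higher-order Rasch model attains this reach, while generic dependence does not. The symmetry that makes Rasch dependence so effective also removes the first-order information that separates twins.

For test construction, distinct columns matter more than generic identifiability suggests. If two attributes always occur together outside their anchors and the attributes follow a Rasch model, halving the error in their mastery rates takes about sixteen times as many subjects. Adding extra items that separate all twins restores the usual rate.

Two limitations should be noted. The rates concern the model with unrestricted $p$, and an estimator that imposes (1) may do better. Also, we do not know whether the bound on $\sigma$ in Theorem 2(c) can be removed. By Theorem 2(b), this matters only when some twins occur solely in extra items that require more than half of the attributes.

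# Supplementary Material

We first rewrite the equation $\pi(\bar\theta)=\pi(\theta)$. The device is a normalized form of the $T$-matrix shift of Xu and Zhang (2016) and Xu (2017).

Assume (C). Let $E$ be the set of extra items, and let $E_k\subseteq E$ consist of those requiring $k$. For $T\subseteq E$, put $S_T=\bigcup_{j\in T}S_j$. Fix $\theta\in\Omega$. For a competitor $\bar\theta$ with all $\bar c_j>\bar g_j$, define, for $k\in[K]$ and $j\in E$,

$$x_k=\frac{g_k-\bar g_k}{\bar c_k-\bar g_k},\qquad z_k=\frac{\bar c_k-c_k}{\bar c_k-\bar g_k},\qquad a_j=\frac{c_j-g_j}{\bar c_j-\bar g_j},\qquad b_j=\frac{g_j-\bar g_j}{\bar c_j-\bar g_j}.$$

These are smooth coordinates for $(\bar c,\bar g)$, with range $\{x_k+z_k<1,\ a_j>0\}$. The true values correspond to $x=z=0$, $a=1$, $b=0$. Put

$$M=\bigotimes_{k=1}^K M_k,\qquad M_k=\begin{pmatrix}1-x_k&z_k\\x_k&1-z_k\end{pmatrix}.$$

Let $\Delta_j=\operatorname{diag}(\xi_{j,\alpha})_\alpha$, $\Delta_T=\prod_{j\in T}\Delta_j$ and $a_T=\prod_{j\in T}a_j$. Define

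$$G_T=M^{-1}\Delta_TMp-\prod_{j\in T}(a_j\Delta_j+b_jI)\,p .$$

**Lemma 1.** *We have $\big(\bar p-Mp,\ (G_T)_{T\neq\emptyset}\big)=\Lambda(\bar\theta)\big(\pi(\bar\theta)-\pi(\theta)\big)$ for an invertible matrix $\Lambda(\bar\theta)$ that is smooth in $\bar\theta$.*

*Proof.* Put $Y_j=(R_j-\bar g_j)/(\bar c_j-\bar g_j)$. The $2^J$ functions

$$\prod_{k\le K}Y_k^{\alpha_k}(1-Y_k)^{1-\alpha_k}\prod_{j\in T}Y_j,\qquad \alpha\in\{0,1\}^K,\quad T\subseteq E,$$

form a basis of the functions on $\{0,1\}^J$. For fixed $T$, conditioning on $\mathbf A$ shows that their expectations form the vector $\Delta_T\bar p$ under $\bar\theta$. Under $\theta$ they form $M\prod_{j\in T}(a_j\Delta_j+b_jI)p$. The difference is $\Delta_T(\bar p-Mp)+MG_T$. Since $G_\emptyset=0$ and $M$ is invertible, the claim follows. □

We record three consequences.

**Exact equations.** The matrix $M_k^{-1}\operatorname{diag}(0,1)M_k$ equals $v_k\omega_k^\top$, where

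$$v_k=\frac{(-z_k,\ 1-x_k)^\top}{1-x_k-z_k},\qquad \omega_k=(x_k,\ 1-z_k)^\top .$$

Fix $j\in E$ and a pattern $\beta$ on $[K]\setminus S_j$. Let $p_\beta$ be the corresponding slice of $p$, and let $\iota$ be the indicator vector of the all-ones pattern on $S_j$. With $v=\bigotimes_{k\in S_j}v_k$ and $\omega=\bigotimes_{k\in S_j}\omega_k$, the equation $G_{\{j\}}=0$ reads

$$(\omega^\top p_\beta)\,v=a_j(\iota^\top p_\beta)\,\iota+b_j\,p_\beta\qquad\text{for all }\beta. \tag{S.1}$$

If $b_j=0$, this makes $v$ a nonzero multiple of $\iota$, so $z_k=0$ for all $k\in S_j$.

Write $x^D=\prod_{k\in D}x_k$ and $F_{U,B}(x)=\sum_{D\subseteq U}p[B\cup D]x^D$. When $z=0$ and $b=0$, entry $B$ of $G_T$ is zero if $B$ meets $S_T$, and equals $F_{S_T,B}(x)-a_Tp[B]$ otherwise. The equations $G_T=0$ then become

$$F_{S_T,B}(x)=a_T\,p[B]\qquad\text{for all }T\subseteq E,\ B\subseteq[K]\setminus S_T. \tag{S.2}$$

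Every solution $(x,a)$ near $(0,1)$ gives, with $\bar p=Mp$, a parameter in $\Omega$ near $\theta$ with the same response distribution. One case will recur.

> **(†)** Suppose $k$ is private to $j$, and $p[B\cup\{k\}]/p[B]$ equals a constant $\tau$ over all $B\subseteq[K]\setminus S_j$. Then $\theta$ is not locally identifiable.

Indeed, $x_k=t$ and $a_j=1+\tau t$, with all other coordinates at their true values, solve (S.2) for every $t$.

**Linearized equations.** Dots denote the coordinates of a tangent vector at $\theta$. By Lemma 1, $\mathcal W$ is the set of tangent vectors with $\dot p=\dot Mp$ and all $\dot G_T=0$. The entries of $\dot G_{\{j\}}$ with $B\cap S_j\ne\emptyset$ are

$$-\dot b_j\,p[B]\ \text{ if }|B\cap S_j|\ge2,\qquad -\dot z_k\,p[B\setminus\{k\}]-\dot b_j\,p[B]\ \text{ if }B\cap S_j=\{k\}. \tag{S.3}$$

When $\dot z=0$ and $\dot b=0$, the equations $\dot G_T=0$ become

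$$\sum_{k\in S_T}\dot x_k\,p[B\cup\{k\}]=p[B]\sum_{j\in T}\dot a_j,\qquad B\subseteq[K]\setminus S_T. \tag{S.4}$$

For distinct nonempty $E'\subseteq E$, the functions $T\mapsto\mathbb 1(T\cap E'\ne\emptyset)$ are linearly independent. To see this, note that one minus such a function is the nonconstant monomial $\prod_{j\in E'}\mathbb 1(j\notin T)$.

Partition $[K]$ into *classes* of attributes with equal columns in $\mathbf Q^*$. Taking $B=\emptyset$ in (S.4) now gives

$$\sum_{k\in X}\dot x_k\,p[k]=0\quad\text{for each class }X\text{ required by at least two extra items.} \tag{S.5}$$

**Competitors in the closure.** Suppose every $E_k$ is nonempty. For $j\in E$ and $k\in S_j$,

$$\operatorname{Cov}_\theta(R_k,R_j)=(c_k-g_k)(c_j-g_j)\,\mathbb P(\xi_{j,\mathbf A}=1)\,\mathbb P(A_k=0)>0.$$

Every item belongs to such a pair, whereas an item with $\bar c_j=\bar g_j$ is independent of all others. Hence every $\bar\theta\in\overline\Omega$ with $\pi(\bar\theta)=\pi(\theta)$ has all $\bar c_j>\bar g_j$, and Lemma 1 applies to it.

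## S.1 Proof of Theorem 1

If (C) fails, there is an attribute $k$ that no item requires alone. The pattern mastering nothing and the pattern mastering only $k$ have the same ideal responses. Probability can be moved between them without changing $\pi$.

Suppose (C) holds and (R′) fails. If some $E_k$ is empty, then $x_k$ does not occur in (S.2) and is free. Otherwise some attribute is private to an item with $S_j=[K]$. Then (†) applies, since only $B=\emptyset$ is involved.

Now suppose (C) and (R′) hold, and let $h,h'$ be twins all of whose extra items are heavy. We use the fact that any equation

$$\lambda x_h+\lambda'x_{h'}+\lambda''x_hx_{h'}=0 \tag{S.6}$$

has nonzero solutions arbitrarily near the origin. Solve for $x_{h'}$ if $\lambda'\ne0$, and take $x_h=0$ otherwise. Below, unmentioned coordinates keep their true values.

*Case 1: some item requires all attributes.* By (R′), no attribute is private, so every heavy item has $S_j=[K]$. Vary only $x_h$ and $x_{h'}$. Then (S.2) reduces to $F_{\{h,h'\},\emptyset}(x)=p[\emptyset]$, which has the form (S.6).

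In the remaining cases, a heavy item $j$ has $S_j=[K]\setminus\{l\}$ and a private attribute $k$. A second heavy item $j'$ must omit $k$. So $S_{j'}=[K]\setminus\{k\}$, and its private attribute is $l$. A third would omit both $k$ and $l$, which is impossible.

*Case 2: $E_h=\{j\}$.* Vary $x_h,x_{h'},a_j$. Then (S.2) reduces to $F_{\{h,h'\},B}(x)=a_jp[B]$ for $B=\emptyset$ and $B=\{l\}$. Eliminating $a_j$ leaves one equation of the form (S.6).

*Case 3: $E_h=\{j,j'\}$.* If $\mathrm{OR}_{kl}=1$, then (†) applies to $k$ and $j$. Otherwise vary $x_h,x_{h'},x_k,x_l,a_j,a_{j'}$. No other extra item requires $h,h',k$ or $l$, so (S.2) reduces to five equations:

$$F_{S_j,\emptyset}=a_jp[\emptyset],\qquad F_{S_{j'},\emptyset}=a_{j'}p[\emptyset],\qquad F_{[K],\emptyset}=a_ja_{j'}p[\emptyset],$$

$$F_{S_j,\{l\}}=a_jp[l],\qquad F_{S_{j'},\{k\}}=a_{j'}p[k].$$

Linearize them with $\dot x_{h'}=0$. The first plus the second minus the third gives $\dot x_h=0$. The first and fourth then read $\dot x_kp[k]=\dot a_jp[\emptyset]$ and $\dot x_kp[kl]=\dot a_jp[l]$. Since $\mathrm{OR}_{kl}\ne1$, we get $\dot x_k=\dot a_j=0$. Likewise $\dot x_l=\dot a_{j'}=0$.

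The Jacobian in these five variables is therefore invertible. The implicit function theorem gives a curve of solutions parametrized by $x_{h'}$. □

## S.2 Proof of Theorem 3 and Theorem 2(a)

We use the moment representation of the Rasch model (see Cressie and Holland, 1983). Put $u=e^{-\eta}$ and $w_k=e^{d_k}$. For a polynomial $\varphi$ of degree at most $K$, define

$$L(\varphi)=\mathbb E\left[\frac{\varphi(u)}{\prod_k(1+w_ku)}\right],\qquad m_i=L(u^i).$$

Then $p[B]=w^Bm_{|B|}$. Since $u>0$ has infinite support, $L(u^i\varphi^2)>0$ whenever $\varphi\neq0$ and $i+2\deg\varphi\le K$. Consequently $m_{i+1}/m_i$ is strictly increasing. For $K\geq4$, the matrix $(m_{i+i'})_{0\le i,i'\le2}$ is also invertible.

Put $y_k=w_kx_k$ and $f_U(u)=\prod_{k\in U}(1+y_ku)$. Then $F_{U,B}=w^BL(u^{|B|}f_U)$, so (S.2) becomes

$$L(u^if_{S_T})=a_Tm_i,\qquad T\subseteq E,\quad 0\le i\le K-|S_T|. \tag{S.7}$$

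**Proof of Theorem 3(a).** Suppose the expressions (S.3) vanish. If $|S_j|\ge2$, then $\dot b_j=0$ and $\dot z_k=0$ for $k\in S_j$. If $S_j=\{k\}$, then $\dot z_km_i+\dot b_jw_km_{i+1}=0$ for $i=0,1$, with the same conclusion. Every $E_k$ is nonempty, so (S.3) is an injective linear function of $(\dot z,\dot b)$.

Thus $\dot z=0$ and $\dot b=0$ on $\mathcal W$, and (S.4) reads

$$m_{i+1}\sum_{k\in S_T}\dot y_k=m_i\sum_{j\in T}\dot a_j,\qquad 0\le i\le K-|S_T|.$$

By (S.5), $\dot y$ sums to zero on each class required by at least two extra items. If a class is private to $j$, then $S_j\ne[K]$ by (R′). Taking $T=\{j\}$ and $i=0,1$ gives $\sum_{k\in S_j}\dot y_k=0$. The other classes in $S_j$ have sum zero, so this class does too. It follows that $\dot a=0$.

Conversely, these conditions imply (S.4). Hence

$$\mathcal W=\Big\{\dot z=0,\ \ \dot a=\dot b=0,\ \ \dot p=\dot Mp,\ \ \sum_{k\in X}\dot y_k=0\text{ for every class }X\Big\}.$$

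This space has dimension $K-\kappa$. On it, $\dot g_k=-(c_k-g_k)\dot x_k$, and the derivative of $\mathbb P(A_k=1)$ is $\dot x_k\mathbb P(A_k=0)$. Finally, $\dot x_k$ vanishes identically on $\mathcal W$ exactly when $k$ has no twin. This proves (a).

**Proof of Theorem 3(b).** Let $\delta=\|\bar\theta-\theta\|$ be small, and put $r=\|\pi(\bar\theta)-\pi(\theta)\|$. Taylor's theorem gives

$$\operatorname{dist}(\bar\theta-\theta,\mathcal W)=O(r+\delta^2). \tag{S.8}$$

The slow coordinates determine a vector in $\mathcal W$. Therefore

$$\delta=O\Big(r+\delta^2+\max_{k\text{ has a twin}}|y_k|\Big), \tag{S.9}$$

where an empty maximum is zero.

By Lemma 1, every $G_T$ is $O(r)$. Collect the entries of all $G_{\{j\}}$ with $B\cap S_j\ne\emptyset$ into one vector. It is smooth and vanishes whenever $(z,b)=0$, so it equals a continuous matrix function times $(z,b)$. At $\theta$, this matrix is the injective map (S.3). Hence $(z,b)=O(r)$, and the equations (S.7) hold up to errors $O(r)$.

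Take a pair of twins and an extra item $j$ that requires them and is not heavy. Coefficientwise,

$$f_{S_j}=1+e_1u+e_2u^2+O(\delta^3).$$

If $|S_j|\le K-2$, then $K\ge4$ and

$$(1-a_j)m_i+e_1m_{i+1}+e_2m_{i+2}=O(r+\delta^3),\qquad i=0,1,2.$$

Inverting the moment matrix gives $e_1,e_2=O(r+\delta^3)$.

If $|S_j|=K-1$, then $j$ has no private attribute, so $S_{E\setminus\{j\}}=S_E$. Comparing (S.7) for these two item sets gives $a_j=1+O(r)$. The displayed equations hold for $i=0,1$, and $m_1m_3\ne m_2^2$. So again $e_1,e_2=O(r+\delta^3)$.

In both cases,

$$\sum_{k\in S_j}y_k^2=e_1^2-2e_2=O(r+\delta^3).$$

By (D′), this bounds every $y_k$ in (S.9). Thus $\delta^2=O(r+\delta^3)$, and so $\delta^2=O(r)$ for small $\delta$. Together with (S.8), this proves (2). Theorem 2(a) follows by taking $r=0$. □

## S.3 Proof of Theorem 2(b) and 2(c)

Throughout this section, $\bar\theta\in\overline\Omega$ satisfies $\pi(\bar\theta)=\pi(\theta)$.

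**Lemma 2.** *We have $z=0$ and $b=0$, so (S.7) holds. Moreover,*

$$-\frac{m_{K-1}}{m_K}\le y_k<w_k,\qquad a_j\ge c_j-g_j, \tag{S.10}$$

*and $a_j=1$ if $j$ has no private attribute.*

*Proof.* Suppose $|S_j|\ge2$ and $b_j\ne0$. By (S.1), each $p_\beta$ agrees with a multiple of the tensor product $v$ away from the all-ones pattern. Choose distinct $k,l\in S_j$ and any third attribute $l'$. On patterns lacking $k$, the dependence of $p$ on attribute $l$ is then through the separate factor $v_l$. Hence $p[k]\,p[kll']=p[kl]\,p[kl']$. This says $m_1m_3=m_2^2$, which is false.

If $S_j=\{k\}$, the slices $p_\beta$ span $\mathbb R^2$ because $m_0m_2\ne m_1^2$. Then (S.1) gives $v_k\omega_k^\top=\operatorname{diag}(b_j,a_j+b_j)$. The left side has eigenvalues $0$ and $1$, and $a_j>0$, so $b_j=0$.

Thus $b=0$, and (S.1) gives $z=0$. In particular $x_k<1$, which is the upper bound on $y_k$. The lower bound follows from $\bar p=Mp$, since

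$$0\le\bar p\big[[K]\setminus\{k\}\big]=(m_{K-1}+y_km_K)\prod_{l\ne k}w_l(1-x_l).$$

The bound on $a_j$ holds because $\bar c_j-\bar g_j\le1$. The last claim follows by comparing $T=E$ with $T=E\setminus\{j\}$ in (S.7). □

**Lemma 3.** *If $y_k=0$ for every attribute $k$ that has a twin, then $\bar\theta=\theta$.*

*Proof.* Let $j\notin T$ and $U=S_j\setminus S_T$. Since $\deg f_U\le K-|S_T|$, equation (S.7) for $T$ gives $L(f_{S_T}f_U)=a_TL(f_U)$. Equation (S.7) for $T\cup\{j\}$ shows that the same quantity equals $a_Ta_jm_0$. Hence

$$L(f_{S_j\setminus S_T})=a_jm_0\qquad\text{whenever }j\notin T. \tag{S.11}$$

The attributes in the support of $y$ have distinct sets $E_k$. Suppose some of them have $|E_k|\ge2$. Among these, choose $h$ with $E_h$ minimal under inclusion, and pick $j\in E_h$. At most one attribute private to $j$ lies in the support of $y$. Let $t$ be its $y$-value, with $t=0$ if there is none.

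Apply (S.11) with $T=E\setminus E_h$ and with $T=E\setminus\{j\}$. By minimality of $E_h$,

$$L\big((1+y_hu)(1+tu)\big)=a_jm_0=L(1+tu).$$

So $y_h(m_1+tm_2)=0$. But (S.10) and $K\ge3$ give $t\ge-m_{K-1}/m_K>-m_1/m_2$. This contradicts $y_h\ne0$.

Any $k$ in the support of $y$ is therefore private to some $j$, and $f_{S_j}=1+y_ku$. By (R′), $S_j\ne[K]$. So (S.7) gives $(1-a_j)m_i+y_km_{i+1}=0$ for $i=0,1$, which forces $y_k=0$. Thus $y=0$, and then $a=1$ and $\bar p=p$. □

**Proof of Theorem 2(b).** Let $j$ be light and put $f=f_{S_j}$. By (S.7),

$$L\big(q\,(f-a_j)\big)=0\qquad\text{whenever }\deg q\le K-|S_j|. \tag{S.12}$$

If $2|S_j|\le K$, take $q=f-a_j$ to see that $f$ is constant. Otherwise $a_j=1$ and $f-1=uq$ with $\deg q\le|S_j|-1=K-|S_j|$. Then $L(uq^2)=0$, and again $f$ is constant. So $y$ vanishes on every light item, and Lemma 3 applies. □

**Proof of Theorem 2(c).** All constants below depend only on $d$ and $\gamma$. With a normal ability, $L/m_0$ is integration against a probability measure $\nu_\sigma$ on $(0,\infty)$ with infinite support and all moments finite.

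We use Gaussian quadrature (Szegő, 1975, Section 3.4). For such a measure, the orthogonal polynomial of degree $K$ has zeros $0<u_1<\dots<u_K$. There are positive weights on these nodes that integrate every polynomial of degree at most $2K-1$ exactly.

By dominated convergence, the moments of $(u-1)/\sigma$ under $\nu_\sigma$ tend to the standard normal moments as $\sigma\to0$. The monic orthogonal polynomial of degree $K$ in this variable therefore tends to the Hermite polynomial, and its zeros stay bounded. Hence all nodes are $1+O(\sigma)$, and $m_i/m_0=1+O(\sigma)$.

By (S.10), $-1-O(\sigma)\le y_k<w_k$, so $y$ is bounded. For each $j\in E$,

$$\gamma\le a_j=\frac{L(f_{S_j})}{m_0}=\prod_{k\in S_j}(1+y_k)+O(\sigma).$$

Every attribute lies in some such $S_j$. So for small $\sigma$, all $|1+y_k|$ exceed a constant $\gamma'>0$. Since $1+y_k\ge-O(\sigma)$, in fact $1+y_k\ge\gamma'$. We can therefore choose $\sigma_0$ so that, for $\sigma<\sigma_0$,

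$$1+y_ku>0\qquad\text{for all }k\text{ and all }u\in[0,u_K].$$

Let $j$ be an extra item that is not heavy, and suppose $y$ does not vanish on $S_j$. Then $\log f_{S_j}$ is strictly concave on $[0,u_K]$, so $f_{S_j}-a_j$ has at most two zeros there. If $|S_j|=K-1$, then $a_j=1$ and one of these zeros is $u=0$.

Let $q$ be the product of the factors $u-t$ over the points $t\in(0,u_K)$ where $f_{S_j}-a_j$ changes sign. In either case $\deg q\le K-|S_j|$. The polynomial $q\,(f_{S_j}-a_j)$ has degree at most $K$ and does not change sign on $[0,u_K]$. It vanishes at no more than two of the $K\ge3$ nodes. Quadrature gives $L(q\,(f_{S_j}-a_j))\ne0$, contradicting (S.12), which holds for every extra item.

So $y$ vanishes on every extra item that is not heavy. Condition (D′) and Lemma 3 give $\bar\theta=\theta$. □

## S.4 Proof of Proposition 1 and Example 1

In Proposition 1, the first two extra items have no private attribute and the third requires one attribute. No item is heavy, and the C-R′-D′ conditions hold.

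Set $x_K=0$ and $a=1$. Then (S.2) reduces to $F_{[K-1],B}(x)=p[B]$ for $B=\emptyset$ and $B=\{K\}$. These are two equations in $K-1\ge3$ unknowns. Their Jacobian at the origin has rows $(p[k])_{k<K}$ and $(p[kK])_{k<K}$. It has rank two unless the $\mathrm{OR}_{kK}$ are all equal. When it has rank two, the origin is not an isolated solution, by the implicit function theorem. Theorem 2(c) shows that identifiable parameters exist. This proves Proposition 1.

In Example 1, set $x_3=0$ and $a=1$. Then (S.2) says that $(x_1,x_2,x_1x_2)$ is orthogonal to

$$(p[1],\,p[2],\,p[12])\quad\text{and}\quad(p[13],\,p[23],\,p[123]).$$

Let $\chi$ be the cross product of these two vectors. At a Rasch point, $\chi_3=0$, while $\chi_1\chi_2\ne0$ because $m_1m_3\ne m_2^2$. At nearby parameters, $x_1=\chi_3/\chi_2$ and $x_2=\chi_3/\chi_1$ make $(x_1,x_2,x_1x_2)$ a multiple of $\chi$. This solution is small, so it gives a parameter in $\Omega$. It is nonzero exactly when $\mathrm{OR}_{13}\ne\mathrm{OR}_{23}$. □

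## S.5 Proof of Theorem 4

**Part (a).** Let $\hat\pi$ be the empirical response distribution. All entries of $\pi(\theta)$ are positive, so

$$\mathrm{KL}(\hat\pi\,\|\,\pi(\hat\theta))\le \mathrm{KL}(\hat\pi\,\|\,\pi(\theta))=O_P(1/N).$$

Pinsker's inequality gives $\pi(\hat\theta)-\pi(\theta)=O_P(N^{-1/2})$. Compactness of $\overline\Omega$ and identifiability imply consistency. Now apply Theorem 3.

**Part (b).** We use the tangent-cone argument of Chernoff (1954). On vectors with sum zero, put

$$\langle h,h'\rangle=\sum_{\mathbf r}\frac{h_{\mathbf r}h'_{\mathbf r}}{\pi_{\mathbf r}(\theta)},$$

with norm $|\cdot|$. Then $Z_N=\sqrt N(\hat\pi-\pi(\theta))$ converges in law to a standard Gaussian vector $Z$ in this space. Uniformly over bounded $h$, the log-likelihood ratio of $\pi(\theta)+h/\sqrt N$ to $\pi(\theta)$ is

$$\langle Z_N,h\rangle-\tfrac12|h|^2+o_P(1).$$

Let $V$ be the image of $D\pi(\theta)$, and let $\Pi$ be the orthogonal projection onto $V$. Take $0\ne v\in\mathcal W$ and put $H=\frac12D^2\pi(\theta)[v,v]$. If $H=D\pi(\theta)v'$, then $\pi(\theta+tv-t^2v')-\pi(\theta)=O(t^3)$, contradicting (2). So $H\notin V$. Let $\zeta$ be the unit vector along $H-\Pi H$.

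Uniformly over bounded $t$ and $v'$,

$$\sqrt N\big\{\pi(\theta+N^{-1/4}tv+N^{-1/2}v')-\pi(\theta)\big\}\to t^2H+D\pi(\theta)v'.$$

These limits fill $V+[0,\infty)\zeta$. Choosing $h=\Pi Z_N+\langle Z_N,\zeta\rangle_+\zeta$ shows that the maximal log-likelihood ratio is at least

$$\tfrac12|\Pi Z_N|^2+\tfrac12\langle Z_N,\zeta\rangle_+^2-o_P(1).$$

The vector $\sqrt N(\pi(\hat\theta)-\pi(\theta))$ is $O_P(1)$. On the event $\|\hat\theta-\theta\|\le\varepsilon N^{-1/4}$, it lies within $C\varepsilon^2$ of $V$, by Taylor's theorem. The maximal ratio is then at most $\frac12|\Pi Z_N|^2+C\varepsilon^2|Z_N|+o_P(1)$. Consequently,

$$\limsup_N\mathbb P\big(\|\hat\theta-\theta\|\le\varepsilon N^{-1/4}\big)\le\mathbb P\big(\langle Z,\zeta\rangle_+^2\le2C\varepsilon^2|Z|\big).$$

The right side tends to $1/2$ as $\varepsilon\downarrow0$. By Theorem 3,

$$\|\hat\theta-\theta\|\le C'\max_{g_k\text{ slow}}|\hat g_k-g_k|+O_P(N^{-1/2}),$$

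and (b) follows.

**Part (c).** We use Le Cam's two-point argument. Choose $v\in\mathcal W$ with $\|v\|\le1$ and $\psi(v)\ne0$. Since $D\pi(\theta)v=0$, uniformly over the stated $\theta'$,

$$\|\pi(\theta'+N^{-1/4}v)-\pi(\theta')\|\le C\|v\|N^{-1/2}.$$

The Kullback–Leibler divergence between the two $N$-sample laws is therefore at most $C'\|v\|^2$. Shrink $v$ so that their total variation distance is at most $1/2$.

Put $\varepsilon=|\psi(v)|/2$. The events that an estimator is strictly within $\varepsilon N^{-1/4}$ of each of the two values of $\psi$ are disjoint. The two error probabilities therefore sum to at least $1/2$. □

## S.6 Proof of Theorem 5

By Theorem 1, the C-R′-D′ conditions hold. If (D) fails, Theorems 2(c) and 3(a) give an identifiable parameter with singular information.

Suppose (D) holds and $\theta$ is identifiable. Take a vector in $\mathcal W$, and suppose $\dot z_k\ne0$. By (S.3), every $j\in E_k$ has $S_j=\{k\}$, and $p[B\cup\{k\}]/p[B]$ is constant over $B\not\ni k$.

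If $|E_k|=1$, then (†) contradicts identifiability. If $E_k$ contains two items $j,j'$, then entry $\{k\}$ of $\dot G_{\{j,j'\}}$ is $-\dot z_kp[\emptyset]$, because the term $b_jb_{j'}p[k]$ has zero derivative. This is also a contradiction. So $\dot z=0$, and (S.3) gives $\dot b=0$.

All classes are singletons, so (S.5) gives $\dot x_k=0$ unless $k$ is private. If $k$ is private to $j$, it is the only such attribute, and (S.4) reads

$$\dot x_k\,p[B\cup\{k\}]=\dot a_j\,p[B],\qquad B\subseteq[K]\setminus S_j.$$

If $\dot x_k\ne0$, then (†) again contradicts identifiability. Hence $\dot x=0$. It follows that $\dot a=0$ and $\dot p=0$, so $\mathcal W=\{0\}$. □

## S.7 Proof of Proposition 2

Let the extra items be two items requiring $[n]$ and, for each $l>n$, two items requiring only $l$. Consider the $n-1$ multilinear polynomials

$$x_i-x_1\cdots x_{i-1}\quad(2\le i\le n-1),\qquad x_1\cdots x_{n-1}.$$

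There are at least $n-1$ nonempty sets $B\subseteq[K]\setminus[n]$. Assign these polynomials as $\varphi_B$ to distinct such sets. Put $\varphi_B=0$ for all other $B$, including $B=\emptyset$. For $D\subseteq[n]$, define

$$p[B\cup D]\ \propto\ 1+\tfrac12\,(\text{coefficient of }x^D\text{ in }\varphi_B).$$

These weights are positive. Choose any interior item parameters.

Suppose $\pi(\bar\theta)=\pi(\theta)$, and let $j,j'$ be two extra items with $S_j=S_{j'}$. The vectors $G_{\{j\}}$, $G_{\{j'\}}$ and $G_{\{j,j'\}}$ share their first term and all vanish. Since $p>0$, the matrix $a_j\Delta_j+b_jI$ equals its own square. As $a_j>0$, we get $a_j=1$ and $b_j=0$.

Then (S.1) gives $z=0$, and (S.2) gives $x_l=0$ for $l>n$. Up to the normalizing constant of $p$, the remaining equations in (S.2) are

$$\prod_{k\le n}(1+x_k)-1+\tfrac12\varphi_B(x)=0,\qquad B\subseteq[K]\setminus[n].$$

So $\prod_{k\le n}(1+x_k)=1$ and every $\varphi_B$ vanishes. Put $x_1=t$. The first $n-2$ polynomials force $x_i=t^{2^{i-2}}$ for $2\le i\le n-1$. The last then equals $t^{2^{n-2}}$. Thus $t=0$ and $x=0$, so $\theta$ is identifiable.

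Now let $t$ be small and nonzero. Keep these formulas for $x_1,\dots,x_{n-1}$, and define $x_n$ by $\prod_{k\le n}(1+x_k)=1$. Keep the other item coordinates at their true values and set $\bar p=Mp$. This gives a curve $\theta(t)$ in $\Omega$ along which $g_1$ changes by order $t$. By Lemma 1,

$$\|\pi(\theta(t))-\pi(\theta)\|=O\big(|t|^{2^{n-2}}\big).$$

Take $\theta_N=\theta(t_0N^{-1/2^{n-1}})$ with $t_0>0$ small. The two-point argument from the proof of Theorem 4(c) completes the proof. □
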